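# Critical integrability exponents for V-statistics of long-memory sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask for which $q$ the noncentral limit theorems for V-statistics of a linear long-memory sequence with marginal distribution $F$ hold for every kernel in $L^q(F\otimes F)$, subject to a moment condition on the diagonal. The coefficients are regularly varying with index $-\beta\in(-1,-\frac12)$, and the innovations have a bounded continuous density and a finite moment of order $\alpha\ge2$. We determine the critical value of $q$ over this class of innovations, both for general and for degenerate kernels. No continuity, variation or growth condition is imposed on the kernel. In particular, square integrability suffices if $\alpha>1/(2\beta(1-\beta))$, and it can fail to suffice if $\alpha<1/(2\beta(1-\beta))$. We also find the critical exponent for the empirical process with weights $(F(1-F))^{-\nu}$. The critical cases themselves are not decided.

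*Keywords:* Noncentral limit theorem; Linear long-memory sequence; U- and V-statistics; Degenerate kernel; Weighted empirical process; Critical exponent

## 1. Introduction

For independent data, the limit theory of U- and V-statistics needs nothing beyond square integrability of the kernel; cf. [15]. For data with long memory, the available theorems ask for more structure. Gaussian-subordinated sequences were treated in [7,8] under variation conditions, and in [12] under regularity conditions that cover several indicator kernels. For linear sequences, bounded kernels appear in [10]. Beutner, Wu and Zähle [2] proved noncentral limit theorems (NCLTs) for unbounded kernels of locally bounded variation. In their result for degenerate kernels, growth of order less than $\lambda$ in each variable is paid for by $2+2\lambda$ moments of the innovations. Higher-order limits were added in [3], again for kernels of locally bounded variation.

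This trade-off suggests a question that does not seem to have been considered. Suppose that the innovations have $\alpha$ moments, and that the kernel is only known to lie in $L^q(F\otimes F)$. How large must $q$ be? One might expect $q=2$ to be enough, as it is for independent data and for functions of one variable of a Gaussian sequence [17]. This turns out to be false. Let the coefficients decay like $s^{-\beta}$, put $H:=\frac32-\beta$, and define

$$
q_0:=\frac{\alpha\beta-1}{\alpha\beta H-1},\qquad
q_1:=\max\Big\{q_0,\frac{2+1/\alpha}{1+H}\Big\},\qquad
q_2:=\max\Big\{q_0,\frac{2+1/\alpha}{2H}\Big\}. \tag{1}
$$

Over all innovation laws with $\alpha$ moments and a bounded continuous density, the critical exponent is $q_0$ for functions of one variable, $q_1$ for V-statistics, and $q_2$ for degenerate V-statistics. Above it the NCLT always holds (Theorems 2.2 and 2.4). Below it the normalized statistic need not even be tight (Theorem 2.5).

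The one-variable statement also appears to be new. The reduction principles of [9,14,19] use smoothness or pointwise growth conditions instead of an $L^q(F)$-norm. The same exponent governs the empirical process with weights $(F(1-F))^{-\nu}$, for which the critical value is $\nu=1/q_0$. Earlier weighted results concern weights that are polynomial in the space variable [2,5,19], or quantile processes under regularity conditions on the tails of $F$ [6].

Two heuristic computations explain (1). Among $n$ innovations there may be one of size $y=n^{1/\alpha}$. It displaces about $K=n^{1/(\alpha\beta)}$ observations; this is the scale behind the stable limits of Surgailis [16]. If the innovation law has long gaps, these observations lie in a set of $F$-measure about $K/n$. A function of unit $L^q$-norm can collect $K(n/K)^{1/q}$ from them. Comparison with $n^H$, the order of the partial sums, gives $q_0$.

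If the innovation law has a power tail instead, the large innovation puts a pair of nearby observations into a strip of length $y$ and bounded width. The strip has $F\otimes F$-measure about $n^{-2}y^{-1}$, so a single term of the double sum can be as large as $n^{(2+1/\alpha)/q}$. Comparison with $n^{1+H}$ and with $n^{2H}$ gives the other two numbers in (1).

The main work is to show that there is no third obstruction. As in [9,19], we condition on the remote past. We then dominate the conditional law of an observation by a multiple of $F$, up to a very small error. This lets us apply one-variable estimates to the sections of an arbitrary kernel. The domination rests on splitting a smooth component off the innovations, a device used for instance in [1]; see [4] for related bounds on scores of sums. Pairs that are close in time require a separate argument on each dyadic scale.

## 2. NCLTs under integrability conditions

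Let $(\varepsilon_i)_{i\in\mathbb Z}$ be i.i.d., and let

$$X_t:=\sum_{s=0}^\infty a_s\varepsilon_{t-s},\qquad a_0=1.$$

**Assumption 2.1.** For some $\alpha\ge2$ the following hold.

(a) $a_s=s^{-\beta}\ell(s)$ for $s\ge1$, where $\beta\in(\frac12,1)$ and $\ell$ is slowly varying and eventually positive.

(b) $\mathbb E\varepsilon_0=0$ and $\mathbb E|\varepsilon_0|^\alpha<\infty$.

(c) $\varepsilon_0$ has a bounded continuous density.

The assumptions of [2, Theorem 2.1] imply these with $\alpha=2+2\lambda$. Since $\alpha\beta H\ge\beta(3-2\beta)>1$, we have $1<1/H<q_0<\infty$.

Write $F$ for the distribution function of $X_0$. Let $\hat F_n$ and $\bar X_n$ be the empirical distribution function and the mean of $X_1,\dots,X_n$, and put $\sigma_n^2:=\operatorname{Var}\bar X_n$. It is classical that $\sigma_n$ is regularly varying with index $H-1$, and that $\bar X_n/\sigma_n$ converges in distribution to a standard normal variable $Z$; cf. [11, Theorem 18.6.5].

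By Lemma A.1, $F$ has a bounded smooth density $f$, and $\psi:=-f'/f$ lies in $L^p(F)$ for every $p<\infty$. Hence $\langle h,\psi\rangle:=\int h\psi\,dF$ is defined for every $h\in L^q(F)$ with $q>1$. Throughout, $q$ is finite.

**Theorem 2.2.** *Let Assumption 2.1 hold.*

(i) *If $q>q_0$ and $h\in L^q(F)$, then*

$$\int h\,d(\hat F_n-F)=\langle h,\psi\rangle\bar X_n+o_{\mathbb P}(\sigma_n).$$

(ii) *If $0\le\nu<1/q_0$, then $f\le C(F(1-F))^{\nu}$ for some constant $C$, and*

$$\sup_{x:\,0<F(x)<1}\frac{|\hat F_n(x)-F(x)+f(x)\bar X_n|}{(F(x)(1-F(x)))^\nu}=o_{\mathbb P}(\sigma_n).$$

The proof is in Appendix A.

For a measurable kernel $g:\mathbb R^2\to\mathbb R$, let $\mathcal V(G):=\iint g\,dG\,dG$. We call $g$ *degenerate* if $\int g(x,y)\,dF(y)=\int g(y,x)\,dF(y)=0$ for $F$-almost every $x$. Put

$$\gamma_1:=\iint g(x,y)(\psi(x)+\psi(y))\,dF(x)dF(y),\qquad \gamma_2:=\iint g(x,y)\psi(x)\psi(y)\,dF(x)dF(y).$$

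The central estimate, also proved in Appendix A, is the following.

**Lemma 2.3.** *Let Assumption 2.1 hold, let $q>q_0$, and let $g\in L^q(F\otimes F)$ be degenerate. Then, for every $\eta>0$,*

$$\sum_{1\le s\ne t\le n}g(X_s,X_t)=\gamma_2\,(n\bar X_n)^2+o_{\mathbb P}(n^2\sigma_n^2)+O_{\mathbb P}\big(n^{(2+1/\alpha)/q+\eta}\big).$$

A V-statistic also involves the values of $g$ on the diagonal, which is an $F\otimes F$-null set. We therefore impose

$$\iint|g|^q\,dF\,dF<\infty,\qquad \int|g(x,x)|^{(q\wedge2)/2}\,dF(x)<\infty. \tag{2}$$

**Theorem 2.4.** *Let Assumption 2.1 and (2) hold.*

(i) *If $q>q_1$, then $\mathcal V(\hat F_n)-\mathcal V(F)=\gamma_1\bar X_n+o_{\mathbb P}(\sigma_n)$. In particular,*

$$\sigma_n^{-1}\big(\mathcal V(\hat F_n)-\mathcal V(F)\big)\xrightarrow{\ \mathrm d\ }\gamma_1Z.$$

(ii) *If $q>q_2$ and $g$ is degenerate, then $\mathcal V(\hat F_n)=\gamma_2\bar X_n^2+o_{\mathbb P}(\sigma_n^2)$. In particular,*

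$$\sigma_n^{-2}\,\mathcal V(\hat F_n)\xrightarrow{\ \mathrm d\ }\gamma_2Z^2.$$

**Proof.** By (2) and subadditivity of $x\mapsto x^{(q\wedge2)/2}$, we have $\sum_t|g(X_t,X_t)|=O_{\mathbb P}(n^{2/(q\wedge2)})$. This is $o_{\mathbb P}(n^2\sigma_n^2)$, because $q\wedge2>1/H$. So (ii) follows from Lemma 2.3 and $(2+1/\alpha)/q<2H$.

For (i), use the Hoeffding decomposition

$$g(x,y)=\mathcal V(F)+h_1(x)+h_2(y)+g^\circ(x,y).$$

Here $h_1,h_2\in L^q(F)$ are centered, and the *degenerate part* $g^\circ$ satisfies (2). Theorem 2.2(i) applies to $h_1+h_2$, and $\langle h_1+h_2,\psi\rangle=\gamma_1$. By Lemma 2.3, the bound on the diagonal, and $(2+1/\alpha)/q<1+H$, the V-statistic of $g^\circ$ is $o_{\mathbb P}(\sigma_n)$. □

None of the three exponents can be lowered, whatever the coefficients.

**Theorem 2.5.** *Fix $\alpha\ge2$, $q\ge1$ and coefficients as in Assumption 2.1(a). In each of the following cases there is a symmetric innovation law with a smooth density, satisfying Assumption 2.1, for which the assertion holds.*

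(i) *If $q<q_0$, there is a nondecreasing $h\in L^q(F)$ such that $\sigma_n^{-1}\int h\,d(\hat F_n-F)$ is not tight. Moreover, $\sigma_n^{-1}\sup|\hat F_n-F|/(F(1-F))^{1/q}$ is not tight.*

(ii) *If $q<q_1$, there is a kernel satisfying (2) such that $\sigma_n^{-1}(\mathcal V(\hat F_n)-\mathcal V(F))$ is not tight.*

(iii) *If $q<q_2$, there is a degenerate kernel satisfying (2) such that $\sigma_n^{-2}\mathcal V(\hat F_n)$ is not tight.*

The proof is in Appendix B.

**Remark 2.6.** The exponents are critical for the whole class of innovation laws in Assumption 2.1. For a particular law, or a particular kernel, a smaller $q$ may suffice. We make no claim for $q=q_i$. □

## 3. Examples

### 3.1. Square integrable kernels

Let $d:=1-\beta$ be the memory parameter, as in a FARIMA model. The inequality $q_0<2$ is equivalent to

$$\alpha>\frac1{2d(1-d)}. \tag{3}$$

Condition (3) implies $2+1/\alpha<4H$, and hence $q_1\le q_2<2$. So under Assumption 2.1 and (3), Theorem 2.4 covers every square integrable kernel with integrable diagonal. If the reverse strict inequality holds, each part of Theorem 2.5 applies with $q=2$. For $d=0.1$ the right-hand side of (3) is $50/9$, so five moments are not enough.

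For $\alpha=2$ one finds $q_0=q_1=q_2=1/d$. As $\alpha\to\infty$, all three exponents tend to $1/H<2$. Thus $q>1/H$ suffices when the innovations have all moments, for instance when they are Gaussian. The exponents can also be distinct: for $\alpha=4$ and $\beta=0.55$ they are approximately $1.10$, $1.15$ and $1.18$.

### 3.2. V-functionals with singular kernels

Let $g(x,y)=\operatorname{sgn}(x+y)|x+y|^{-b}$, with $g=0$ on $\{x+y=0\}$. The case $b=0$ corresponds to Wilcoxon's signed rank statistic. For $b>0$ the kernel is not locally bounded, so the results of [2,3] do not apply. Since $f$ is bounded, (2) holds whenever $bq<1$. Theorem 2.4(i) therefore applies for all $0\le b<1/q_1$.

### 3.3. Degenerate V-functionals

The hypotheses of [2, Theorem 3.7] imply those of Theorem 2.4(ii). Indeed, there $\alpha=2+2\lambda$ and $|g(x,y)|\le C(1+|x|)^\lambda(1+|y|)^\lambda$, so (2) holds with $1/q=\frac12-\frac1\alpha$. With $\kappa=1/(\alpha\beta)$ we get

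$$\kappa+\frac{1-\kappa}q=\frac12+\kappa\Big(\frac12-\beta+\frac1\alpha\Big)<H,\qquad \frac{2+1/\alpha}q<1<2H,$$

which means $q>q_2$. For the kernel $x^3y^3$ with symmetric $F$, discussed in [2, Remark 3.8], that theorem needs more than eight moments. When $\beta=\frac34$, Theorem 2.4(ii) applies with five.

**Example 3.1** (*Goodness of fit*). Let $0\le b<1+2/q_0$. Applying Theorem 2.2(ii) with some $\nu>(b-1)/2$ gives

$$\sigma_n^{-2}\int\frac{(\hat F_n-F)^2}{(F(1-F))^b}\,dF\xrightarrow{\ \mathrm d\ }Z^2\int\frac{f^2}{(F(1-F))^b}\,dF.$$

The Anderson–Darling statistic, $b=1$, is thus covered by Assumption 2.1 with $\alpha=2$. No regularity of the tails of $F$ is needed. □

## Appendix A. Proofs of Theorem 2.2 and Lemma 2.3

Fix $q>q_0$ and put

$$r:=q\wedge2,\qquad\kappa:=\frac1{\alpha\beta},\qquad\rho:=\frac{2+1/\alpha}q,\qquad
\theta:=\max\Big\{\kappa+\frac{1-\kappa}q,\ \frac12+\kappa(1-\beta)\Big\}.$$

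Then $1/r\le\theta<H$, the last inequality being equivalent to $q>q_0$.

Let $\delta>0$ be small and $n$ large, and set $u:=n^{-\delta}$. Choose powers of two

$$k_0\asymp n^{3\delta/(\beta-1/2)},\qquad K\asymp n^{\kappa+4\delta},$$

so that $k_0<K\le n$. Put $\bar a_k:=\sup_{s\ge k}|a_s|$ and $v_k:=(\sum_{s\ge k}a_s^2)^{1/2}$. These are regularly varying with indices $-\beta$ and $\frac12-\beta$. In particular, $v_k\le u^2$ for $k\ge k_0$.

We write $A\preceq B$ if $A\le Cn^{c\delta}B$, where $C$ does not depend on $n$ and $c$ depends only on $\alpha,\beta,q$. We take $\delta$ so small that $\theta+c\delta<H-\delta$ for the finitely many values of $c$ that occur.

A measurable function, possibly random and depending on $n$, is *admissible* if it is bounded by a fixed power of $n$. An error is *negligible* if it is $O(n^{-M})$, where $M$ may be taken as large as we wish. Additive negligible errors are omitted from the formulas below. They are uniform over admissible functions with a given bound, and they are only ever multiplied by fixed powers of $n$ or raised to fixed positive powers.

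Let $\mathcal F_t:=\sigma(\varepsilon_i:i\le t)$, and define

$$Y_t^k:=\sum_{s<k}a_s\varepsilon_{t-s},\qquad W_t^{k,l}:=\sum_{k\le s<l}a_s\varepsilon_{t-s},\qquad W_t^k:=W_t^{k,\infty}.$$

The norms of $L^p(\mathbb P)$ and $L^p(F)$ are denoted by $\|\cdot\|_p$ and $\|\cdot\|_{p,F}$.

**Lemma A.1.** *The density $f$ is bounded and smooth, and $\psi\in L^p(F)$ for all $p<\infty$. Let $k_0\le k\le\infty$, let $h$ be deterministic and admissible, and put $\Phi(w):=\mathbb Eh(Y_0^k+w)$. There are random variables $\Psi_0=1,\Psi_1,\dots$, with all moments finite and not depending on $n$, $k$ or $h$, such that for a sufficiently large fixed $L$,*

$$\Phi(w)=\sum_{j<L}w^j\,\mathbb E[h(Y_0^k)\Psi_j],\qquad|w|\le3u. \tag{4}$$

*Moreover $\mathbb E[\Psi_1|X_0]=\psi(X_0)$. If $h\ge0$, then*

$$\Phi(w)\le2\Phi(w')\qquad\text{for }|w-w'|\le3u, \tag{5}$$

$$\mathbb P[W_0^k\in\Delta]\,\Phi(w)\le2\int h\,dF\qquad\text{for intervals }\Delta\ni w\text{ of length at most }3u, \tag{6}$$

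$$\Phi(w)\le4\int h\,dF\qquad\text{for }|w|\le2u. \tag{7}$$

*For general $h$,*

$$|\mathbb E[h(Y_0^k)\Psi_j]|\le C\|h\|_{r,F},\qquad|\Phi(w)-\Phi(w')|\le C|w-w'|\,\|h\|_{r,F}\quad\text{for }|w|,|w'|\le2u. \tag{8}$$

**Proof.** By Assumption 2.1(c), the innovation density dominates a positive multiple of a density $\varphi$ obtained from $e^{-1/(1-x^2)}\mathbb 1_{\{|x|<1\}}$ by translation and scaling. On an extended space we may thus write $\varepsilon_i=\chi_i\xi_i+(1-\chi_i)\xi_i'$. Here all variables are independent, the $\chi_i$ are Bernoulli with a fixed positive mean, and the $\xi_i$ have density $\varphi$.

Let $\tau$ be the least $s\ge0$ with $a_s\ne0$ and $\chi_{-s}=1$. It has geometric tails, so $1/|a_\tau|$ has all moments. The same is then true of

$$\Psi_j:=\frac{(-a_\tau)^{-j}}{j!}\,\frac{\varphi^{(j)}(\xi_{-\tau})}{\varphi(\xi_{-\tau})}.$$

Condition on everything except $\xi_{-\tau}$. On $\{\tau<k\}$ we have $Y_0^k=a_\tau\xi_{-\tau}+z$ with $z$ known. The conditional mean of $h(Y_0^k+w)$ is then

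$$\int h(a_\tau x+z)\,\varphi(x-w/a_\tau)\,dx.$$

Taylor's formula for $\varphi$ in $L^1(dx)$ gives (4), with an error $O(\|h\|_\infty(u^L+e^{-k/C}))$. The same conditioning with $k=\infty$ represents $f$ as a mixture of translates of $|a_\tau|^{-1}\varphi(\cdot/a_\tau)$. Differentiating under the expectation proves the assertions about $f$ and $\psi$.

The $m$th absolute moment of $\sum_{1\le j<L}w^j\Psi_j$ is $O(u^m)$ for every $m$. So the event on which this sum exceeds $1$ contributes negligibly to (4). This proves (5) for $w'=0$, and translating $h$ gives the general case.

Integrating (5) over $w'\in\Delta$ against the law of $W_0^k$ gives (6). Chebyshev's inequality gives $\mathbb P[|W_0^k|\le u]\ge\frac12$, and (7) follows. Finally, (8) follows from Hölder's inequality, (7) and (4). □

The next bound is of Fuk–Nagaev type.

**Lemma A.2.** *For $k_0\le k\le K$, $k<l\le\infty$, $1\le m\le n$ and $x\ge u$,*

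$$\mathbb P\Big[\max_{1\le t\le m}|W_t^{k,l}|>x\Big]\le C(m+k)\Big(\frac{\bar a_k}{ux}\Big)^\alpha.$$

**Proof.** For $i\le m$ put $b_i:=\bar a_{k\vee(-i)}/(ux)$. Since $\alpha\beta>1$, Karamata's theorem bounds $\sum_ib_i^\alpha$ by the right-hand side. We may assume that this sum is at most $1$. Outside an event of probability $C\sum_ib_i^\alpha$, we have $|\varepsilon_i|\le1/b_i$ for all $i\le m$.

Replace $\varepsilon_i$ by $\varepsilon_i\mathbb 1_{\{|\varepsilon_i|\le1/b_i\}}$. The summands of $W_t^{k,l}$ are now bounded by $ux$, and their total variance is at most $Cv_k^2\le C(ux)^2$. By Hölder's inequality, their total mean is in absolute value at most

$$C\sum_{i\le t-k}|a_{t-i}|\,b_i^{\alpha-1}\le Cv_k\le Cux.$$

Bernstein's inequality and a union bound over $t$ leave a negligible probability. □

In particular,

$$\pi_k:=\sup_{k<l\le\infty}\mathbb P[|W_0^{k,l}|>u]\preceq k^{1-\alpha\beta}.$$

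Let $\widetilde W_t^k:=(-u)\vee(W_t^k\wedge u)$, $X_t^k:=Y_t^k+\widetilde W_t^k$ and $\widetilde X_t:=X_t^K$. Lemma A.2 with $m=n$ and $x=u$ gives

$$\mathbb P[\widetilde X_t\ne X_t\text{ for some }1\le t\le n]\le n^{2\alpha\delta-4\alpha\beta\delta+o(1)}\to0. \tag{9}$$

For a random function $h$ and a random sequence $z=(z_t)_{t\le n}$, put

$$N(h):=\Big(\int\|h(x)\|_r^q\,dF(x)\Big)^{1/q},\qquad[z]:=\max_I\Big(\frac n{|I|}\Big)^{1/r}\Big\|\sum_{t\in I}z_t\Big\|_r,$$

where $I$ ranges over the intervals in $\{1,\dots,n\}$. Since $r\le q$, we have $\mathbb E\|h\|_{r,F}^r\le N(h)^r$.

**Lemma A.3.** *Let $l\in[k_0,K]$ be a power of two. Let $h_t$ be admissible, $\mathcal F_{t-l}$-measurable random functions with $N(h_t)\le N$. Then*

$$D_t:=h_t(X_t^l)-\mathbb E[h_t(X_t^l)|\mathcal F_{t-l}]$$

*satisfies $[D]\preceq n^\theta N$.*

**Proof.** Martingale differences satisfy $\mathbb E|\sum d_i|^r\le2\sum\mathbb E|d_i|^r$ for $1\le r\le2$; see [18]. Suppose that $z_t$ is $\mathcal F_t$-measurable and $\mathbb E[z_t|\mathcal F_{t-k}]=0$. Splitting into residue classes modulo $k$ gives

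$$[z]\le Cn^{1/r}k^{1-1/r}\max_t\|z_t\|_r. \tag{10}$$

By (7), $\|h_t(X_t^l)\|_r\le CN$. If $q\le2$, the lemma follows because $n^{1/q}K^{1-1/q}\preceq n^\theta$.

Let $q>2$, so that $r=2$. With $e_k:=\mathbb E[h_t(X_t^l)|\mathcal F_{t-k}]$, write

$$D_t=(e_0-e_{k_0})+\sum_k(e_k-e_{2k}),$$

where $k$ runs over the powers of two in $[k_0,l)$. By (10), the first term contributes at most $C(nk_0)^{1/2}N\preceq n^\theta N$.

Fix $k$, put $V:=W_t^{k,l}$ and $w:=\widetilde W_t^l$, and let $\Phi$ be the function of Lemma A.1 for $k$ and the realized $h_t$. Then $e_k=\Phi(V+w)$. Both $\Phi$ and $w$ are $\mathcal F_{t-l}$-measurable, and $V$ is independent of $\mathcal F_{t-l}$. Hence

$$\|e_k-e_{2k}\|_2\le\|\Phi(V+w)-\Phi(w)\|_2.$$

By (8), the event $\{|V|\le u\}$ contributes at most $Cv_kN$ to this norm. By (7), $\|\Phi(w)\mathbb 1_{\{|V|>u\}}\|_2\le C\pi_k^{1/2}N$. For the remaining part, put $\Gamma(x):=\|h_t(x)\|_2$. We use Jensen's inequality, remove the shift $w$ by (5), and then apply Hölder's inequality and (7):

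$$\mathbb E\big[\Phi(V+w)^2\mathbb 1_{\{|V|>u\}}\big]\le2\,\mathbb E\big[\Gamma(Y_t^l)^2\mathbb 1_{\{|V|>u\}}\big]\le C\pi_k^{1-2/q}N^2.$$

By (10), scale $k$ therefore contributes

$$\preceq(nk)^{1/2}\big(k^{1/2-\beta}+k^{(1-\alpha\beta)(1/2-1/q)}\big)N$$

to $[D]$. Both terms are powers of $k$, and both are at most $n^\theta N$ at $k=1$ and at $k=n^\kappa$. There are $O(\log n)$ scales, so the lemma follows. □

We turn to the conditional means. Let $h$ be admissible with $\int h\,dF=0$, and let $\mu_k(h)$ be its integral against the law of $X_0^k$. For deterministic $h$,

$$|\mu_k(h)|\le\mathbb E\big[(|h(X_0^k)|+|h(X_0)|)\mathbb 1_{\{|W_0^k|>u\}}\big].$$

The inequalities of Minkowski and Hölder, together with (7), show that for random $h$ as well,

$$\|\mu_k(h)\|_r\le C\pi_k^{1-1/q}N(h). \tag{11}$$

Note that $n\pi_K^{1-1/q}\preceq n^\theta$. Define the linear functionals $c_j(h):=\mathbb E[h(Y_0^K)\Psi_j]$, which we apply to random functions realization by realization, and put

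$$Z_{t,j}:=(\widetilde W_t^K)^j-\mathbb E(\widetilde W_0^K)^j.$$

By (4), if $h$ is $\mathcal F_{t-K}$-measurable, then

$$\mathbb E[h(\widetilde X_t)|\mathcal F_{t-K}]=\mu_K(h)+\sum_{1\le j<L}c_j(h)Z_{t,j}. \tag{12}$$

**Lemma A.4.** *We have*

$$[Z_{\cdot,j}]\le Cu^{j-1}n^{H+\delta/8},\qquad\sum_{t=1}^nZ_{t,1}=n\bar X_n+o_{\mathbb P}(n\sigma_n). \tag{13}$$

*If $h$ is deterministic and admissible with $\int h\,dF=0$, then $|c_1(h)-\langle h,\psi\rangle|\le Cu\|h\|_{q,F}$, and*

$$\big[h(\widetilde X_\cdot)-\langle h,\psi\rangle Z_{\cdot,1}\big]\le Cn^{H-\delta/2}\|h\|_{q,F},\qquad[h(\widetilde X_\cdot)]\le Cn^{H+\delta/8}\|h\|_{q,F}. \tag{14}$$

*If in addition $q>2$ and $|I|\le K$, then*

$$\Big\|\sum_{t\in I}h(\widetilde X_t)\Big\|_2\preceq(|I|/n)^{1/2}n^\theta\|h\|_{q,F}. \tag{15}$$

**Proof.** The variable $Z_{t,j}$ is a function of $W_t^K$ with Lipschitz constant $ju^{j-1}$. With $a_s:=0$ for $s<0$, the Efron–Stein inequality gives

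$$\Big\|\sum_{t\in I}Z_{t,j}\Big\|_2^2\le Cu^{2j-2}\sum_i\Big(\sum_{t\in I}|a_{t-i}|\Big)^2\le Cu^{2j-2}|I|^{2H}n^{\delta/4}. \tag{16}$$

Since $H>1/r$, this proves the first part of (13). Outside the event in (9),

$$\sum_tZ_{t,1}=n\bar X_n-\sum_tY_t^K-n\mathbb E\widetilde W_0^K.$$

Here $\|\sum_tY_t^K\|_2\le Cn^{1/2}\sum_{s<K}|a_s|\preceq n^\theta$ and $n|\mathbb E\widetilde W_0^K|\le Cnv_K\pi_K^{1/2}\preceq n^\theta$. This proves the second part.

By (4) and (8), used with $k=\infty$ and with $k=K$,

$$
\begin{aligned}
\mathbb Eh(X_0+u)-\mathbb Eh(X_0)&=u\langle h,\psi\rangle+O(u^2\|h\|_{q,F}),\\
\mathbb Eh(\widetilde X_0+u)-\mathbb Eh(\widetilde X_0)&=u\,c_1(h)+O(u^2\|h\|_{q,F}).
\end{aligned}
$$

By Hölder's inequality and (7), the left-hand sides differ by at most $C\pi_K^{1-1/q}\|h\|_{q,F}$. For small $\delta$ this is at most $Cu^2\|h\|_{q,F}$, which gives the bound on $c_1(h)-\langle h,\psi\rangle$.

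Now decompose $h(\widetilde X_t)$ into $D_t$ and the right-hand side of (12). Lemma A.3, (8), (11) and (13) give (14). The same decomposition gives (15), by (16) and because $|I|^H\preceq(|I|/n)^{1/2}n^\theta$ for $|I|\le K$. □

**Proof of Theorem 2.2.** (i) We may assume $\int h\,dF=0$. Let $h_n$ be $h\mathbb 1_{\{|h|\le n^B\}}$ minus its mean. Then $h_n\to h$ in $L^q(F)$, and $n\|h-h_n\|_{1,F}\to0$ if $B$ is large. Apply (14) to $h_n$, and use (9) and (13).

(ii) Choose $q$ with $\nu<1/q<1/q_0$. We treat the range $F\le\frac12$; the other is analogous. By Hölder's inequality,

$$f(x)\le\int_{-\infty}^x|\psi|\,dF\le CF(x)^{1/q}. \tag{17}$$

By (14), the linear functional

$$R(h):=\sum_{t=1}^n\Big(h(\widetilde X_t)-\int h\,dF-\langle h,\psi\rangle Z_{t,1}\Big)$$

satisfies $\mathbb E|R(h)|\le Cn^{H-\delta/2}\|h\|_{q,F}$. For disjoint sets $A_i$, apply this to $h=\sum_i\pm\mathbb 1_{A_i}$ and average over independent signs. Since $\max_i|x_i|$ is at most the average of $|\sum_i\pm x_i|$, we obtain

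$$\mathbb E\max_i|R(\mathbb 1_{A_i})|\le Cn^{H-\delta/2}\,\mathbb P\Big[X_0\in\bigcup_iA_i\Big]^{1/q}.$$

Let $S(v):=R(\mathbb 1_{\{F\le v\}})$, and consider the grid of mesh $2^{-J}\asymp n^{-8}$. For a grid point $v\le2^{-j}$, the interval $(0,v]$ is a union of dyadic intervals, at most one of each length. The maximum of $|S(v)|$ over these grid points thus has mean at most $CJn^{H-\delta/2}2^{-j/q}$. Multiplying by $2^{j\nu}$ and summing over $j$ shows that the maximum of $|S(v)|/v^\nu$ over the grid is $O_{\mathbb P}(n^{H-\delta/2}\log n)$.

By monotonicity of the counting term and the Cauchy–Schwarz inequality, passing from the grid to all $v$ adds at most

$$n2^{-J}+C2^{-J/2}\Big|\sum_tZ_{t,1}\Big|=O_{\mathbb P}(n^{-3})$$

to $|S(v)|$. With (9), (13) and (17), this proves the claim on $\{n^{-2}\le F\le\frac12\}$.

With probability tending to one, $\{F<n^{-2}\}$ contains no observation. On this set $F^{1-\nu}\le n^{-2(1-\nu)}=o(\sigma_n)$, and $f/F^\nu=o(1)$ uniformly by (17). □

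**Proof of Lemma 2.3.** We may assume that $g$ is symmetric. The proof has five steps.

*Step I: truncation.* Let $E_n:=\{y:|y|\le n,\ f(y)\ge n^{-3}\}$. Then $\mathbb P[X_0\notin E_n]=O(n^{-2})$, so all observations lie in $E_n$ with probability tending to one. For $s<t$, the conditional density of $X_t$ given $X_s$ is bounded by the supremum of the innovation density. Thus on $E_n^2$ the law of $(X_s,X_t)$ is at most $Cn^3\,F\otimes F$.

Let $g^{(n)}$ be the degenerate part of $g\mathbb 1_{\{|g|\le n^B\}}$. Then $g^{(n)}\to g$ in $L^q(F\otimes F)$, and $n^5\iint|g-g^{(n)}|\,dF\,dF\to0$ for large $B$. We may therefore replace $g$ by $g^{(n)}$. From now on $g$ is admissible, its $L^q$-norm is bounded in $n$, and all its sections are centered. By (9), we may also exchange $X_t$ and $\widetilde X_t$ freely.

*Step II: lags $t-s\ge K$.* Put $h_t(y):=\sum_{1\le s\le t-K}g(\widetilde X_s,y)$. Applying (14) to each section of $g$ gives $N(h_t)\le Cn^{H+\delta/8}$. By Lemma A.3, (11) and (12),

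$$\sum_{t-s\ge K}g(\widetilde X_s,\widetilde X_t)=\sum_{1\le j<L}\ \sum_{t-s\ge K}g_j(\widetilde X_s)Z_{t,j}+o_{\mathbb P}(n^2\sigma_n^2), \tag{18}$$

where $g_j(x):=c_j(g(x,\cdot))$. These functions are admissible and centered, and $\|g_j\|_{q,F}\le C$ by (8).

For any two random sequences,

$$\sum_{t-s\ge K}z_sz_t'=O_{\mathbb P}\big([z][z']\log^2n\big). \tag{19}$$

Indeed, dyadic subdivision partitions the triangle of summation into rectangles $I\times I'$ such that each index lies in $O(\log n)$ of the intervals. Write $z_I:=\sum_{s\in I}z_s$. Since $r\le2$, the sum in (19) is bounded in absolute value by $(\sum|z_I|^r)^{1/r}(\sum|z'_{I'}|^r)^{1/r}$. Moreover $\mathbb E\sum|z_I|^r\le C[z]^r\log n$, and likewise for $z'$.

By (13), (14) and (19), we may drop the terms with $j\ge2$ in (18), and replace $g_1(\widetilde X_s)$ by $\langle g_1,\psi\rangle Z_{s,1}$. The error is $O_{\mathbb P}(n^{2H-\delta/4})$. Lemma A.4 also gives $\langle g_1,\psi\rangle\to\gamma_2$. Finally,

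$$\mathbb E\sum_{|t-s|<K}|Z_{s,1}Z_{t,1}|\le CnKv_K^2\preceq n^{2\theta}.$$

By (13), the sum in (18) therefore equals $\frac12\gamma_2(n\bar X_n)^2+o_{\mathbb P}(n^2\sigma_n^2)$.

It remains to prove

$$\sum_{0<t-s<K}g(X_s,X_t)=O_{\mathbb P}\big(n^{c\delta}(n^{2\theta}+n^\rho)\big). \tag{20}$$

The lemma then follows by taking $\delta$ small.

*Step III: lags $0<t-s<k_0$.* Partition $E_n$ into $O(\log^2n)$ sets $A$, on each of which $1\vee|y|\in[x,2x)$ and $f(y)\in[b,2b)$ for some powers of two $x$ and $b$. Then $p:=\mathbb P[X_0\in A]$ satisfies $p\le8xb$. Also $p\le Cx^{-\alpha}$, because $\mathbb E|X_0|^\alpha<\infty$.

With probability tending to one, the sets with $p<u/n$ contain no observation. For the others, Hölder's inequality and the bound on the conditional density give

$$\mathbb E\big[|g(X_s,X_t)|\mathbb 1_A(X_t)\big]\le Cp^{1-1/q}b^{-1/q}\le Cp^{1-2/q}x^{1/q}\le Cp^{1-\rho}\preceq1+n^{\rho-1}.$$

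There are at most $nk_0\preceq n$ pairs, so their contribution satisfies the bound in (20).

*Step IV: intermediate lags, exceptional times.* Fix a power of two $k\in[k_0,K)$ and consider the pairs with $k\le t-s<2k$. If $q>2$, call $t$ *exceptional* when $|W_t^k|>u$. If $q\le2$, call every $t$ exceptional.

By Lemma A.2, with probability tending to one,

$$\max_{t\le n}|W_t^k|\le x_k:=n^{1/\alpha+6\delta}k^{-\beta}$$

for all these $k$ simultaneously. Consider the cells $[iu,(i+1)u)$ that meet $[-x_k,x_k]$, omitting the two cells in $[-u,u]$ if $q>2$. There are at most $n$ of them. Cells that contain $W_0^k$ with probability less than $n^{-3}$ can be discarded by a union bound.

Divide the remaining cells into $O(\log^2n)$ groups. Within a group, each cell has probability in $[b,2b)$ and its midpoint $w$ satisfies $1\vee|w|\in[x,2x)$, for some powers of two $b$ and $x$. Let $A$ be the union of one group, and put $p:=\mathbb P[W_0^k\in A]$ and $m:=np/u$. Counting cells and using Lemma A.2, we get

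$$p\preceq xb,\qquad\text{and}\qquad p\preceq k^{1-\alpha\beta}x^{-\alpha}\ \text{ if }q>2. \tag{21}$$

By Markov's inequality, with probability tending to one, $W_t^k$ visits $A$ at most $m$ times in $\{1,\dots,n\}$, simultaneously for all groups and all $k$. Let $\iota_t$ be the indicator that $W_t^k\in A$ and that at most $m$ visits have occurred in $\{1,\dots,t\}$. It is $\mathcal F_{t-k}$-measurable. By (6), with sums running over the pairs under consideration,

$$\mathbb E\sum_{s,t}\iota_t|g(X_s,X_t)|^q\le\frac2b\,\mathbb E\sum_{s,t}\iota_t\int|g(X_s,y)|^q\,dF(y)\le\frac{Cn(k\wedge m)}b.$$

The last inequality holds because each $s$ is paired with at most $k\wedge m$ indices $t$ with $\iota_t=1$. In total, at most $km$ pairs have $\iota_t=1$. By (21), $1/b\preceq nx/m$, so Hölder's inequality yields

$$\mathbb E\sum_{s,t}\iota_t|g(X_s,X_t)|\preceq(km)^{1-1/q}\big(n^2x\,(1\wedge k/m)\big)^{1/q}.$$

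If $m\le k$ or $q\le2$, the right-hand side is at most

$$k^{2-2/q}(n^2x)^{1/q}. \tag{22}$$

Otherwise, by the second part of (21), it is

$$\preceq nk\,(k^{1-\alpha\beta}x^{-\alpha})^{1-2/q}x^{1/q}. \tag{23}$$

Both (22) and (23) are monomials in $k$ and $x$, and we have $k,x\ge1$ and $k^\beta x\preceq n^{1/\alpha}$. So it suffices to evaluate them at

$$(k,x)=(1,1),\qquad(1,n^{1/\alpha}),\qquad(n^\kappa,1).$$

At the first point they equal $n^{2/q}$ and $n$. At the second both equal $n^\rho$, and at the third both equal $n^{2(\kappa+(1-\kappa)/q)}$. Summing over groups and scales, the contribution of exceptional times satisfies the bound in (20).

*Step V: intermediate lags, remaining times.* Now $q>2$. Put

$$h_t(y):=\sum_{s\ge1,\ k\le t-s<2k}g(\widetilde X_s,y).$$

This function is centered and $\mathcal F_{t-k}$-measurable. By (15), $N_k:=\max_tN(h_t)\preceq(k/n)^{1/2}n^\theta$. Since $X_t=X_t^k$ at non-exceptional times, the sum to be estimated is

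$$\sum_tD_t+\sum_t\mathbb E[h_t(X_t^k)|\mathcal F_{t-k}]-\sum_th_t(X_t^k)\mathbb 1_{\{|W_t^k|>u\}},$$

with $D_t$ as in Lemma A.3 for $l=k$. The first sum has $L^2$-norm $\preceq n^\theta N_k\preceq n^{2\theta}$. By (8),

$$\big|\mathbb E[h_t(X_t^k)|\mathcal F_{t-k}]-\mu_k(h_t)\big|\le C\big(|\widetilde W_t^k|+v_k\big)\|h_t\|_{2,F}.$$

Together with (7), (11) and the Cauchy–Schwarz inequality, this bounds the $L^1$-norms of the other two sums by

$$Cn\big(v_k+\pi_k^{1/2}\big)N_k\preceq n^{1/2}k^{1-\beta}n^\theta\preceq n^{2\theta}.$$

Here we used $\alpha\ge2$. Summing over $k$ completes the proof of (20). □

## Appendix B. Proof of Theorem 2.5

Both constructions insert one large innovation. Let $B$ be a Borel set, depending on $n$, such that $n\mathbb P[\varepsilon_0\in B]$ is bounded away from zero. Choose $T$ uniformly from $\{1,\dots,\lfloor n/2\rfloor\}$, independently of the innovations. Replace $\varepsilon_T$ by an independent draw from the law of $\varepsilon_0$ conditioned on $B$. Denote the resulting sequences by $\varepsilon'$ and $X'$, so that

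$$X'_{T+s}=X_{T+s}+a_s(\varepsilon_T'-\varepsilon_T),\qquad s\ge0.$$

With respect to the law of $\varepsilon$, the law of $\varepsilon'$ has density

$$\frac{\#\{1\le i\le n/2:\varepsilon_i\in B\}}{\lfloor n/2\rfloor\,\mathbb P[\varepsilon_0\in B]}.$$

Its second moment is bounded. Hence, for every measurable set $E$ of sequences,

$$\mathbb P[\varepsilon'\in E]\le C\,\mathbb P[\varepsilon\in E]^{1/2}. \tag{24}$$

In particular, a sequence of statistics that is tight for $X$ is also tight for $X'$.

Below, $\alpha'>\alpha$ is close to $\alpha$, and $\delta>0$ is small.

*Step I: the case $q<q_0$.* Let $y_1:=10$ and $y_{j+1}:=e^{y_j}$. Let $\varepsilon_0$ be the sum of two independent variables. The first is standard normal. The second takes each of the values $\pm y_j$ with probability $y_j^{-\alpha'}$, and is zero otherwise. Then Assumption 2.1 holds, and the density is smooth and symmetric.

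Put $x_j:=y_j^\delta$. Truncating the summands of $X_0$ at $\sqrt{x_j}$ and using symmetry and Bernstein's inequality, we obtain

$$1-F(x_j)\le\sum_s\mathbb P\big[|a_s\varepsilon_0|>\sqrt{x_j}\big]+2e^{-\sqrt{x_j}/C}.$$

For $z\ge1$, at most $Cz^{1/\beta+\delta}$ indices $s$ satisfy $|a_s|z>1$. So for large $j$ the sum is at most

$$C\,\mathbb E\big[|\varepsilon_0|^{1/\beta+\delta}\mathbb 1_{\{|\varepsilon_0|>\sqrt{x_j}/\bar a_0\}}\big].$$

Since $y_{j-1}=\log y_j$, it follows that

$$1-F(x_j)\le p_j:=Cy_j^{1/\beta+\delta-\alpha'}.$$

Thus $h:=\sum_jj^{-2}p_j^{-1/q}\mathbb 1_{(x_j,\infty)}$ is nonnegative, nondecreasing, and belongs to $L^q(F)$.

Take $n:=\lceil y_j^{\alpha'}\rceil$, $B:=[y_j,y_j+1]$ and $k:=\lfloor y_j^{(1-3\delta)/\beta}\rfloor$. For large $j$ we have $2k\le n/2$, and $a_sy_j\ge x_j^2$ for $k\le s<2k$. Each $X_{T+s}$ has distribution function $F$, and $\varepsilon_T$ is distributed as $\varepsilon_0$. By Markov's inequality, with probability tending to one,

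$$X_{T+s}\le x_j<X'_{T+s}\qquad\text{for at least half of the }s\in[k,2k).$$

On $\{\varepsilon_T'>\varepsilon_T\}$, an observation can decrease only at the finitely many lags with $a_s<0$. Consequently, with probability tending to one,

$$\sum_{t=1}^nh(X_t')-\sum_{t=1}^nh(X_t)\ge\tfrac12j^{-2}kp_j^{-1/q}-O_{\mathbb P}(1).$$

Now $j^{-2}kp_j^{-1/q}=n^{\omega+o(1)}$, where

$$\omega=\frac1{\alpha'}\Big(\frac{1-3\delta}\beta+\frac{\alpha'-1/\beta-\delta}q\Big).$$

As $\alpha'\downarrow\alpha$ and $\delta\downarrow0$, this tends to $\kappa+(1-\kappa)/q$, which exceeds $H$ because $q<q_0$. Choose $\alpha'$ and $\delta$ so that $\omega>H$. Then the normalized centered sums cannot be tight for both $X$ and $X'$. By (24), they are not tight for $X$.

The same argument applied to the single function $p_j^{-1/q}\mathbb 1_{(x_j,\infty)}$ proves the assertion about the weighted supremum. This gives (i).

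With $h_0:=h-\int h\,dF$, the kernels $h_0(x)+h_0(y)$ and $h_0(x)h_0(y)$ satisfy (2). They prove (ii) and (iii) for $q<q_0$.

*Step II: the remaining cases.* It suffices to show that, for every $\omega<(2+1/\alpha)/q$, there are an innovation law of the required kind and a degenerate $g\in L^q(F\otimes F)$ such that

$$U_n(g):=n^{-\omega}\sum_{s\ne t}g(X_s,X_t)$$

is not tight. Indeed, we may then set $g=0$ on the diagonal, and take $\omega>1+H$ for (ii) and $\omega>2H$ for (iii).

Let $\varepsilon_0$ have Student's distribution with $\alpha'$ degrees of freedom. If $a_s\ne0$, the density of $a_s\varepsilon_0$ at $x$ is at most $C|a_s|^{\alpha'}|x|^{-\alpha'-1}$. We claim that

$$\mathbb P[z\le X_0\le z+1]\le Cz^{-(1-\delta)(\alpha'+1)},\qquad z\ge1. \tag{25}$$

By Bernstein's inequality, the part of this event on which all summands of $X_0$ are at most $z^{1-\delta}$ in absolute value has probability at most $2e^{-z^\delta/C}$. On the part where the $s$th summand is larger, condition on the others and use the density bound. Summing over $s$ proves (25).

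Fix $s_0\ge1$ with $a:=a_{s_0}>0$, and choose $M$ with $\mathbb P[|X_{s_0}-aX_0|\le M]\ge\frac12$. Put $y:=n^{1/\alpha'}$ and

$$A_n:=\{(x,x'):y\le x\le4y,\ |x'-ax|\le M\}.$$

By (25), for large $n$,

$$(F\otimes F)(A_n)\le p_n:=Cy^{1-2(1-\delta)(\alpha'+1)}.$$

Choose $\alpha'$ and $\delta$ so that $n^2p_n\to0$ and $n^{-\omega}p_n^{-1/q}\to\infty$.

Insert an innovation from $B:=[2y,3y]$. Then $X_T'\in[y,4y]$ with probability tending to one, while

$$X'_{T+s_0}-aX'_T=X_{T+s_0}-aX_T.$$

By (24), the original sample contains a pair $(X_t,X_{t+s_0})\in A_n$ with probability bounded away from zero.

Let $g_n$ be the degenerate part of $p_n^{-1/q}\mathbb 1_{A_n}$. Its $L^q$-norm is at most $4$ for large $n$. The centering terms, summed over all pairs, have expected absolute value at most $3n^2p_n^{1-1/q}=o(p_n^{-1/q})$. Hence

$$\liminf_{n\to\infty}\mathbb P\big[U_n(g_n)\ge\tfrac12n^{-\omega}p_n^{-1/q}\big]>0. \tag{26}$$

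The degenerate kernels form a closed subspace of $L^q(F\otimes F)$. For $s\ne t$, the pair $(X_s,X_t)$ has a Lebesgue density and marginals $F$, so its law is absolutely continuous with respect to $F\otimes F$. Each $U_n$ is therefore a continuous linear map from this Banach space into $L^0(\mathbb P)$, where bounded sets are exactly the tight ones.

By the Banach–Steinhaus theorem [13, Theorems 2.4 and 2.6], a pointwise bounded family of continuous linear maps from a Banach space into a topological vector space is uniformly bounded on bounded sets. By (26), the family $(U_n)$ is not uniformly bounded on the ball of radius $4$. So there is a single degenerate $g$ for which $(U_n(g))$ is not tight. □
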